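# MINIMAX REGRET FOR SMOOTH BANDIT CONVEX OPTIMIZATION ON THE SPECTRAHEDRON: LOW-RANK POLICIES AND MATCHING LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multinomial policies minimize a smooth convex function on the $K$-simplex from noisy one-point feedback with regret $\widetilde O(K^{1/3}T^{2/3})$. We study the matrix version of this allocation problem, whose decisions are $d\times d$ positive semidefinite matrices of trace one. For a fixed smooth convex objective, we prove that the minimax regret is $d^{2/5}T^{4/5}$, up to one factor of $\log d$, for $d^2\le T\le d^{13/4}$. Learning therefore begins after a number of rounds nearly linear in the number of variables, but the optimal exponent rises from $2/3$ to $4/5$. Against an adaptive adversary, the minimax regret is $\min\{T,dT^{2/3}\}$, again up to one logarithm, for all $T\le d^6$. The two rates are attained by a rank-one replacement method and by a Wishart analogue of the multinomial policy.

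## 1 INTRODUCTION

The spectrahedron is the set of positive semidefinite matrices of trace one. Such a matrix divides a unit budget among orthogonal directions, and the directions are part of the decision. Examples include the transmit covariance of a multi-antenna system (Bilenne et al., 2020), a mixed quantum state, and a randomized principal component (Kotłowski & Neu, 2019). The simplex is the special case of diagonal matrices.

We consider a learner that deploys one matrix per round and sees one noisy value of a smooth convex loss. We determine its optimal regret in high dimension, both for a fixed loss and for losses chosen adaptively.

### 1.1 Motivation

Anonymous (2026) showed that smooth allocation among $K$ alternatives becomes learnable after about $K$ rounds. This is far sooner than general bandit convex optimization (BCO) allows. A guarantee that holds on every $D$-dimensional convex body is at least of order $\min\{T,D\sqrt T\}$, because of linear losses (Dani et al., 2008). For the spectrahedron $D\asymp d^2$, so such guarantees say nothing until $T\asymp d^4$.

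The simplex result uses a score with one coordinate per vertex. The spectrahedron has a continuum of extreme points, and an $\varepsilon$-net of them has exponential size. This raises two questions. Can learning still start after about $D$ rounds? If so, does the rate $D^{1/3}T^{2/3}$ survive? The answers are yes and no.

### 1.2 Related work

**Bandit convex optimization.** One-point gradient estimates go back to Flaxman et al. (2005). Table 1 specializes later guarantees to the spectrahedron. Rajaraman & Han (2026) proved that $\sqrt D\,T^{3/4}$ is optimal for Lipschitz losses on the Euclidean ball when $D^2\le T\le D^{10/3}$. Our lower bound for fixed objectives borrows their idea of placing good actions near the graph of a hidden Gaussian matrix.

Table 1: Regret with one-point feedback. The first row concerns the simplex and the others concern $d\times d$ matrices.

| Source | Losses | Regret |
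|---|---|---|
| Anonymous (2026) | Fixed, smooth, convex | $\widetilde O(K^{1/3}T^{2/3})$ |
| Saha & Tewari (2011) | Frobenius-smooth, convex | $\widetilde O(d^{5/3}T^{2/3})$ |
| Bakhtiari et al. (2026) | Adversarial, convex | $\widetilde O(d^3\sqrt T)$ |
| Blanchard et al. (2026) | Adversarial, linear, rank-one actions | $\widetilde\Theta(d^{3/2}\sqrt T)$ |
| **This paper** | Fixed, smooth, convex | $\widetilde O(d^{2/5}T^{4/5})$, tight for $d^2\le T\le d^{13/4}$ |
| **This paper** | Adaptive, smooth, convex | $\widetilde O(dT^{2/3})$, tight for $d^3\le T\le d^6$ |

**Optimization on the spectrahedron.** Given gradients, the Frank–Wolfe method adds one eigenvector per iteration (Hazan, 2008). With bandit feedback and linear losses, Huang et al. (2021) analyze noisy power iterations, Kotłowski & Neu (2019) use log-determinant mirror descent, and Blanchard et al. (2026) determine the adversarial rate. Our adaptive adversary follows the last paper's idea of shrinking a hidden rewarding subspace as the learner discovers it.

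**Analytical tools.** Comparing two trajectories that start apart along an unstable direction comes from the saddle-point analysis of Jin et al. (2017). Cancelling estimation error with a negative regret term follows Lee et al. (2020) and Zimmert & Lattimore (2022).

### 1.3 Contributions

**The exponent $4/5$ for a fixed objective.** Theorem 3.1 gives regret $O(d^{2/5}T^{4/5}\log d)$ at every horizon, with no assumption on eigengaps or on the rank of the optimizer. Theorem 4.1 matches it for $d^2\le T\le d^{13/4}$. In particular, neither $D^{1/3}T^{2/3}$ nor $D^{1/4}T^{3/4}$ is achievable.

**A matrix analogue of the multinomial policy.** Lemma 2.1 extends the replace-one inequality of Anonymous (2026) to Wishart policies, with an error that does not depend on $d$. The resulting algorithm has regret $O(dT^{2/3}\log(dT))$ against adaptive adversaries (Theorem 3.2). Theorem 4.2 matches it for $d^3\le T\le d^6$.

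## 2 PROBLEM FORMULATION AND WISHART POLICIES

This section fixes the model and introduces the policy used for changing losses. Supporting proofs are in Appendix A.

### 2.1 Problem statement

For $d\ge3$, let $\mathcal S_d:=\{X\in\mathbb R^{d\times d}:X=X^\top\succeq0,\ \operatorname{tr}X=1\}$. We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and operator norms, and $|\cdot|$ for the Euclidean norm. The positive part $(\cdot)_+$ of a symmetric matrix is taken spectrally. The letters $c,C$ denote positive universal constants that may change from line to line.

**Definition 2.1** (Smooth objectives)**.** The class $\mathcal V_d$ consists of the differentiable convex functions $V:\mathcal S_d\to[0,1]$ that have a symmetric gradient satisfying
$$\|\nabla V(X)\|\le1,\qquad \|\nabla V(X)-\nabla V(X')\|\le\|X-X'\|_1. \tag{1}$$
We call $V$ *Frobenius-smooth* if, in addition, $\|\nabla V(X)-\nabla V(X')\|_F\le\|X-X'\|_F$.

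The Frobenius-smooth subclass corresponds to the $\ell_1$-Lipschitz, $\ell_2$-smooth class on the simplex. Our upper bounds cover all of $\mathcal V_d$, while our lower bounds use only this subclass.

In round $t$, the learner plays $X_t\in\mathcal S_d$ and observes $Y_t=V_t(X_t)+\epsilon_t$, where $V_t\in\mathcal V_d$. The noise satisfies $|\epsilon_t|\le1$. It has mean zero given the past, $V_t$, and all random draws made by the learner so far. Other fixed bounds on the range, gradient, smoothness and noise reduce to these by rescaling. The regret is
$$R_T:=\sum_{t=1}^TV_t(X_t)-\min_{P\in\mathcal S_d}\sum_{t=1}^TV_t(P).$$

In the *fixed* model, $V_t=V$ for all $t$, and we write $V^*:=\min V$. In the *adaptive* model, $V_t$ may depend on everything that happened before round $t$. The minimax values of $\mathbb E R_T$ in the two models are denoted $\mathfrak R^{\rm fix}(d,T)$ and $\mathfrak R^{\rm ad}(d,T)$.

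### 2.2 Wishart policies and value function

A multinomial policy averages $n$ random vertices. We average $n$ random rank-one matrices and normalize the trace. A change of measure keeps the mean exact.

**Definition 2.2** (Wishart policy)**.** Fix an integer $n\ge1$ and a positive definite $\rho\in\mathcal S_d$. Let $\mathbb P$ be the standard Gaussian law of $Z\in\mathbb R^{d\times n}$, and put
$$S:=\tfrac1n\rho^{1/2}ZZ^\top\rho^{1/2},\qquad d\mathbb Q_\rho:=\operatorname{tr}(S)\,d\mathbb P.$$
The policy draws $Z\sim\mathbb Q_\rho$ and plays $X=S/\operatorname{tr}S$. Its value function is
$$F_{V,n}(\rho):=\mathbb E_{\mathbb Q_\rho}V(X)=\mathbb E_{\mathbb P}\big[\operatorname{tr}(S)\,V(S/\operatorname{tr}S)\big]. \tag{2}$$
The last expression defines $F_{V,n}$ on all positive definite matrices.

The action has mean $\rho$ and rank at most $n$. To sample it, work in an eigenbasis of $\rho$ and select an entry $(i,j)$ with probability $\rho_{ii}/n$. Draw that entry of $Z$ from the density proportional to $x^2e^{-x^2/2}$, and draw the others as standard Gaussians. For $n=1$, this is the real form of the Scrooge ensemble of Jozsa et al. (1994).

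**Lemma 2.1** (Matrix replace-one inequality)**.** *For every $V\in\mathcal V_d$, positive definite $\rho\in\mathcal S_d$, and $P\in\mathcal S_d$,*
$$F_{V,n}(\rho)-V(P)\le\langle\nabla F_{V,n}(\rho),\rho-P\rangle+\frac{12}{n}. \tag{3}$$
*If $Y$ is the noisy value of the sampled action, then*
$$\widehat g:=\tfrac12(Y+1)\,\rho^{-1/2}(ZZ^\top-nI)\rho^{-1/2} \tag{4}$$
*has mean $\nabla F_{V,n}(\rho)+I$.*

## 3 ALGORITHMS AND REGRET GUARANTEES

### 3.1 Rank-one replacement for a fixed objective

The first algorithm keeps an incumbent $X$ and replaces a fraction $\gamma$ of it by a rank-one matrix $vv^\top$. The resulting loss differs from a quadratic form in $v$ by $O(\gamma^2)$, and a noisy power iteration searches for a good $v$.

**Processing the observations.** Given $Y\in[-1,2]$, draw $U\in[0,1]$ and set
$$\widehat Y:=9U-4,\qquad U\text{ having density } x\mapsto1+\tfrac13(2Y-1)(2x-1). \tag{5}$$
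This preserves the mean. It also makes the law of the processed observation depend only on the objective value, whatever the noise distribution is.

**Algorithm 1** Rank-one replacement

Fix a sufficiently small universal constant $c_0>0$ and set $X^{(0)}=I/d$. For each stage $k=0,1,\dots$:

1. Set $X=X^{(k)}$, $\gamma=16/(k+16)$, $N=\lceil d^2/\gamma^4\rceil$ and $\eta=c_0\gamma^2/d^2$. Draw $u_0$ uniformly from the unit sphere.
2. For $j=0,\dots,N-1$:
   - Draw $\xi_j$ uniformly from the unit sphere and put $z_j=u_j+\xi_j/2$.
   - Play $(1-\gamma)X+\gamma z_jz_j^\top/|z_j|^2$ and form $\widehat Y_j$ by (5).
   - Let $u_{j+1}$ be the unit vector in the direction of $u_j-2\eta d|z_j|^2\widehat Y_j\xi_j$.
3. Draw $J$ uniformly from $\{0,\dots,N-1\}$ and set $X'=(1-\gamma)X+\gamma u_Ju_J^\top$.
4. Play each of $X$ and $X'$ for $N$ rounds. Let $X^{(k+1)}$ be the one with the smaller average observation.

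**Proposition 3.1** (Progress in one stage)**.** *Conditionally on the history before a stage, with probability at least $1/8$,*
$$V(X')\le V(X)-\gamma\big(V(X)-V^*\big)+C\gamma^2\log d.$$

A direct perturbation analysis does not give this bound. The initial overlap with the desired eigenvector is about $d^{-1/2}$, and the nonquadratic part of the loss may cancel it. We instead follow the difference of two coupled runs. That difference starts exactly along the desired eigenvector, and its perturbation is proportional to its own length.

**Theorem 3.1** (Regret for a fixed objective)**.** *For every $V\in\mathcal V_d$ and $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E R_T\le C\,d^{2/5}T^{4/5}\log d.$$

Both proofs are in Appendix B. The algorithm does not need to know $T$, and each update of $u_j$ takes $O(d)$ arithmetic operations.

### 3.2 Wishart mirror descent for adaptive losses

Let $\mathrm{Br}(P,\rho):=\operatorname{tr}(\rho^{-1}P)-\log\det(\rho^{-1}P)-d$ be the Bregman divergence of $-\log\det$. With a sufficiently large universal constant $C_0\ge1$, set
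$$L:=\log(dT),\qquad n:=\Big\lceil\frac{T^{1/3}}{dL}\Big\rceil,\qquad b:=C_0\sqrt{ndTL},\qquad\eta:=\frac1{16b}. \tag{6}$$
The policy mean is kept in $\mathcal S_d^\circ:=\{\rho\in\mathcal S_d:\rho\succeq I/(dT)\}$.

**Algorithm 2** Wishart mirror descent

Set $\rho_1=I/d$ and $\Sigma_0=I$. For $t=1,\dots,T$:

1. Play the Wishart policy with parameters $(n,\rho_t)$ and form $\widehat g_t$ by (4).
2. Set $J_t=(I-\rho_t^{1/2}\Sigma_{t-1}\rho_t^{1/2})_+$ and $\Sigma_t=\Sigma_{t-1}+\rho_t^{-1/2}J_t\rho_t^{-1/2}$.
3. Update
$$\rho_{t+1}=\operatorname*{arg\,min}_{\rho\in\mathcal S_d^\circ}\Big\{\big\langle\eta\widehat g_t-\tfrac14(\Sigma_t-\Sigma_{t-1}),\rho\big\rangle+\mathrm{Br}(\rho,\rho_t)\Big\}.$$

The matrix $\Sigma_t$ dominates $\rho_s^{-1}$ for every $s\le t$. Its increments favor the directions in which the gradient estimates have been least accurate.

**Theorem 3.2** (Regret for adaptive losses)**.** *In the adaptive model, for every $T\ge1$, Algorithm 2 satisfies*
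$$\mathbb E R_T\le C\,dT^{2/3}\log(dT).$$

The proof is in Appendix C. Both upper bounds also hold for complex density matrices and for the trace-norm unit ball of $d\times d$ matrices. These sets are the images of $\mathcal S_{2d}$ under $X\mapsto[I,\mathrm iI]X[I,\mathrm iI]^*$ and $X\mapsto2X_{12}$, and neither map increases the trace norm.

## 4 LOWER BOUNDS

Define
$$\mathfrak L(d,T):=\begin{cases}T,&T\le d^2,\\ d^{2/5}T^{4/5},&d^2\le T\le d^{13/4},\\ d^{5/6}T^{2/3},&d^{13/4}\le T\le d^4,\\ d^{1/2}T^{3/4},&d^4\le T\le d^6.\end{cases}$$

**Theorem 4.1** (Fixed objectives)**.** *For all sufficiently large $d$ and all $1\le T\le d^6$, we have $\mathfrak R^{\rm fix}(d,T)\ge c\,\mathfrak L(d,T)$.*

**Theorem 4.2** (Adaptive losses)**.** *For all sufficiently large $d$ and all $1\le T\le d^6$, we have $\mathfrak R^{\rm ad}(d,T)\ge c\min\{T,dT^{2/3}\}$.*

Both theorems hold with Frobenius-smooth losses and Bernoulli observations. They are proved in Appendices D and E.

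The exponent $4/5$ has the following origin. The hard objective rewards $r$ hidden directions, and the reward for each saturates at mass of order $1/r$. Ignoring them costs order $T/r$. Finding them requires total query mass of order $d^2r^4$, spread over a constant fraction of the space. A second term charges for mass outside a hidden subspace of dimension about $d/2$. Unless the learner pays order $d^3$ to learn that subspace, the search costs order $d^2r^4$. Balancing $T/r$ against $d^2r^4$ gives $d^{2/5}T^{4/5}$.

Comparing the four theorems, and using $\mathfrak R^{\rm fix}\le\mathfrak R^{\rm ad}\le T$, gives the following.

**Corollary 4.1** (Minimax rates)**.** *For large $d$, up to a factor $O(\log d)$,*
$$\mathfrak R^{\rm fix}(d,T)\asymp\min\{T,d^{2/5}T^{4/5}\}\quad(T\le d^{13/4}),\qquad \mathfrak R^{\rm ad}(d,T)\asymp\min\{T,dT^{2/3}\}\quad(T\le d^6).$$
*For $d^{13/4}\le T\le d^6$, the value $\mathfrak R^{\rm fix}(d,T)$ is determined up to a factor $O(d^{1/8}\log d)$.*

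## 5 CONCLUSION

Smooth matrix allocation is learnable after a nearly linear number of observations, as allocation on the simplex is. The need to learn the directions changes the optimal high-dimensional rate to $d^{2/5}T^{4/5}$. An adaptive adversary delays the onset of learning from about $d^2$ to about $d^3$ rounds, and Wishart policies then attain the optimal rate up to $T=d^6$.

For a fixed objective, a polynomial gap of at most $d^{1/8}$ remains when $d^{13/4}<T<d^6$. We make no optimality claim beyond $T=d^6$. For fixed $d$, general $\sqrt T$ algorithms eventually improve on both of our bounds.

## A HOMOGENEOUS EXTENSIONS AND THE REPLACE-ONE INEQUALITY

### A.1 Two extension lemmas

**Lemma A.1.** *Suppose that $f:\mathcal S_d\to\mathbb R$ satisfies $\|\nabla f(X)-\nabla f(X')\|\le\beta\|X-X'\|_1$. Define*
$$\Xi_f(X):=\nabla f(X)+\big(f(X)-\langle\nabla f(X),X\rangle\big)I,\qquad\widetilde f(S):=\operatorname{tr}(S)f(S/\operatorname{tr}S).$$
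*Then $\|\Xi_f(X)-\Xi_f(X')\|\le3\beta\|X-X'\|_1$. Moreover, for nonzero $S,S'\succeq0$,*
$$\big|\widetilde f(S')-\widetilde f(S)-\langle\Xi_f(S/\operatorname{tr}S),S'-S\rangle\big|\le\frac{3\beta\|S'-S\|_1^2}{\operatorname{tr}S}. \tag{7}$$

*Proof.* Put $\delta=\|X-X'\|_1\le2$. For $P\in\mathcal S_d$,
$$\langle\Xi_f(X)-\Xi_f(X'),P\rangle=\big[f(X)-f(X')-\langle\nabla f(X'),X-X'\rangle\big]+\langle\nabla f(X)-\nabla f(X'),P-X\rangle.$$
This is at most $\beta\delta^2/2+2\beta\delta\le3\beta\delta$ in absolute value. Maximizing over $P$ proves the first claim.

By the chain rule, $\widetilde f$ has gradient $\Xi_f(S/\operatorname{tr}S)$. Also $\|S'/\operatorname{tr}S'-S/\operatorname{tr}S\|_1\le2\|S'-S\|_1/\operatorname{tr}S$. Integrating the gradient along the segment from $S$ to $S'$ gives (7). □

**Lemma A.2.** *If a vector-valued map $\phi$ on the unit sphere is bounded by $a$ and is $a'$-Lipschitz, then $w\mapsto|w|\phi(w/|w|)$ is $(a+a')$-Lipschitz.*

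*Proof.* Let $|w|\ge|w'|$, with directions $u,u'$. The difference of the two values is $(|w|-|w'|)\phi(u)+|w'|(\phi(u)-\phi(u'))$. Now use $|w-w'|^2=(|w|-|w'|)^2+|w||w'||u-u'|^2$. □

### A.2 Proof of Lemma 2.1

Write $F=F_{V,n}$. Then $F(\rho)=\mathbb E\widetilde V(S)$, where $S=n^{-1}\sum_jz_jz_j^\top$ and the $z_j\sim\mathcal N(0,\rho)$ are independent. Since $F$ is homogeneous of degree one,
$$\langle\nabla F(\rho),\rho\rangle=F(\rho). \tag{8}$$

Allow each column its own positive definite covariance. The expectation is then a smooth symmetric function of these covariances, as one sees by differentiating the Gaussian densities. Hence $\langle\nabla F(\rho),P\rangle$ is $n$ times the derivative obtained by changing only the first covariance to $\rho+sP$.

Realize this change by replacing $z_1$ with $z_1+\sqrt s\,p$, where $p\sim\mathcal N(0,P)$ is independent. Then $S$ changes by
$$\tfrac1n\big(\sqrt s\,(z_1p^\top+pz_1^\top)+s\,pp^\top\big).$$
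Apply (7), take expectations, divide by $s$, and let $s\downarrow0$. The higher-order terms vanish because $\mathbb E[1/\operatorname{tr}S]<\infty$ for $d\ge3$. Since $\mathbb E|p|^2=1$, we obtain
$$\langle\nabla F(\rho),P\rangle\le\mathbb E\langle\Xi_V(S/\operatorname{tr}S),P\rangle+\frac{12}n\,\mathbb E\frac{|z_1|^2}{\operatorname{tr}S}.$$
By convexity, $\langle\Xi_V(X),P\rangle=V(X)+\langle\nabla V(X),P-X\rangle\le V(P)$. The last expectation equals one by exchangeability. Together with (8), this proves (3).

The gradient in $\rho$ of the log-density of $(z_1,\dots,z_n)$ is $\frac12\rho^{-1/2}(ZZ^\top-nI)\rho^{-1/2}$. As the noise is centered and $d\mathbb Q_\rho=\operatorname{tr}(S)\,d\mathbb P$, the mean of (4) is the gradient of $\mathbb E[\widetilde V(S)+\operatorname{tr}S]=F(\rho)+\operatorname{tr}\rho$. □

## B PROOFS FOR RANK-ONE REPLACEMENT

### B.1 Proof of Proposition 3.1

Condition on the history before the stage. Until the last display of this proof, the constants $C$ do not depend on $c_0$.

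**A nearly quadratic function.** Define
$$H(z):=|z|^2\,V\Big((1-\gamma)X+\gamma\frac{zz^\top}{|z|^2}\Big),\qquad M:=\gamma\nabla V(X)+\big(V(X)-\gamma\langle\nabla V(X),X\rangle\big)I.$$
Then $\|M\|\le3$. Let $\lambda$ be the smallest eigenvalue of $M$, with unit eigenvector $v_*$. If $X^*$ minimizes $V$, convexity gives
$$\lambda\le\langle M,X^*\rangle\le V(X)-\gamma(V(X)-V^*). \tag{9}$$

We have $H(z)=z^\top Mz+E(z)$, where $E(z)=\widetilde e(zz^\top)$ and
$$e(P):=V((1-\gamma)X+\gamma P)-V(X)-\gamma\langle\nabla V(X),P-X\rangle.$$
The function $e$ satisfies $0\le e\le2\gamma^2$ and the hypothesis of Lemma A.1 with $\beta=\gamma^2$. Since $\Xi_e(X)=0$, it follows that $\|\Xi_e\|\le6\gamma^2$. On the unit sphere, $\nabla E(v)=2\,\Xi_e(vv^\top)v$ is therefore bounded by $12\gamma^2$ and is $24\gamma^2$-Lipschitz. By Lemma A.2, $\nabla E$ is $36\gamma^2$-Lipschitz on $\mathbb R^d$, with $\nabla E(0)=0$.

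**Representation by random maps.** Suppose a query has objective value $h\in[0,1]$. Given the past and the learner's draws up to that query, the variable $U$ in (5) has distribution function $x+\theta(x^2-x)$, where $\theta=(2h-1)/3$. Its density is at least $2/3$, so its quantile function is $(3/8)$-Lipschitz in $\theta$. Thus $\widehat Y$ has the law of $Q(h,\omega)$ for a uniform $\omega\in[0,1]$, where
$$\mathbb EQ(h,\omega)=h,\qquad|Q|\le5,\qquad|Q(h,\omega)-Q(h',\omega)|\le3|h-h'|.$$

For independent pairs $(\xi_j,\omega_j)$, define
$$g_j(w):=2d\,|w|\,|z|^2\,Q\big(H(z/|z|),\omega_j\big)\,\xi_j,\qquad z=\frac w{|w|}+\frac{\xi_j}2.$$
The sequence $(u_j)$ then has the law of $(w_j/|w_j|)$, where $w_0=u_0$ and $w_{j+1}=w_j-\eta g_j(w_j)$.

Because $1/2\le|z|\le3/2$, we have $|g_j(w)|\le23d|w|$. In particular, $w_j\ne0$ when $c_0$ is small. The function $H$ is $2$-Lipschitz on the sphere, so Lemma A.2 shows that every realization of $g_j$ is $Cd$-Lipschitz.

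Let $\zeta$ be uniform in the unit ball. The divergence theorem gives $2d\,\mathbb E[H(u+\xi/2)\xi]=\mathbb E\nabla H(u+\zeta/2)$ (Flaxman et al., 2005). Hence
$$\mathbb Eg_j(w)=2Mw+B(w),\qquad B(w):=|w|\,\mathbb E\nabla E\Big(\frac w{|w|}+\frac\zeta2\Big). \tag{10}$$
Here $|B(w)|\le54\gamma^2|w|$, and $B$ is $90\gamma^2$-Lipschitz by Lemma A.2. The parameters satisfy
$$c_0\le N\eta\gamma^2\le2c_0,\qquad N\eta^2d^2\le2c_0^2. \tag{11}$$

**A lower bound on the final norm.** Run a second sequence $w_j'$ with the same maps, started from the reflection $w_0'=w_0-2\langle w_0,v_*\rangle v_*$. The two sequences have the same law. Put
$$\Delta_j:=\frac{w_j-w_j'}{(1-2\eta\lambda)^j},\qquad K:=\frac{I-2\eta M}{1-2\eta\lambda}.$$
For small $c_0$, we have $0\preceq K\preceq I$. Also $K\Delta_0=\Delta_0$. By (10) and the two Lipschitz bounds,
$$\Delta_{j+1}-\Delta_0=K(\Delta_j-\Delta_0)+b_j+\chi_j.$$
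In this recursion $b_j$ is predictable with $|b_j|\le C\eta\gamma^2|\Delta_j|$. The term $\chi_j$ is conditionally centered, with conditional second moment at most $C\eta^2d^2|\Delta_j|^2$.

Let $q_j=|\Delta_j-\Delta_0|^2+|\Delta_0|^2$, so that $|\Delta_j|^2\le2q_j$. Expanding the square gives
$$\mathbb E[q_{j+1}\mid w_0]\le\big(1+C\eta\gamma^2+C\eta^2d^2\big)\,\mathbb E[q_j\mid w_0].$$
By (11), for small $c_0$,
$$\mathbb E\big[|\Delta_N-\Delta_0|^2\mid w_0\big]\le(e^{Cc_0}-1)|\Delta_0|^2\le|\Delta_0|^2/40.$$
Markov's inequality shows that $|\Delta_N|\ge|\Delta_0|/2=|\langle w_0,v_*\rangle|$ with probability at least $0.9$. A uniform unit vector also satisfies $|\langle w_0,v_*\rangle|\ge1/(10\sqrt d)$ with probability at least $0.9$.

On the intersection of these events, at least one of the two sequences satisfies
$$|w_N|\ge\frac{(1-2\eta\lambda)^N}{20\sqrt d}. \tag{12}$$
Since they have the same law, (12) holds for the original sequence with probability at least $0.4$.

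**From norm growth to objective values.** The inequality $\log x\le(x^2-1)/2$ gives
$$\log|w_N|=\sum_{j<N}\log|u_j-\eta g_j(u_j)|\le-\eta\sum_{j<N}\langle u_j,g_j(u_j)\rangle+CN\eta^2d^2.$$
The conditional mean of $\langle u_j,g_j(u_j)\rangle$ is at least $2u_j^\top Mu_j-54\gamma^2$. The martingale part of $\eta\sum_j\langle u_j,g_j(u_j)\rangle$ has variance at most $N(23\eta d)^2\le0.1$. Its absolute value is therefore at most one with probability at least $0.9$.

Combine these facts with (11), (12), and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. With probability at least $0.3$,
$$\frac1N\sum_{j<N}\big(u_j^\top Mu_j-\lambda\big)\le\frac{C\log d}{\eta N}\le\frac C{c_0}\gamma^2\log d.$$
The summands are nonnegative, so at least half of them are at most twice this bound. Finally, $V(X')=H(u_J)\le u_J^\top Mu_J+2\gamma^2$. By (9), the claim holds with probability at least $0.15>1/8$. □

### B.2 Proof of Theorem 3.1

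In step 4, the selected matrix is worse than the better of $X$ and $X'$ by at most the absolute error in their estimated difference. That error has mean at most $\sqrt{2/N}\le\gamma^2$.

Let $\delta_k=\mathbb EV(X^{(k)})-V^*$. Proposition 3.1 yields
$$\delta_{k+1}\le\Big(1-\frac2{k+16}\Big)\delta_k+\frac{C\log d}{(k+16)^2}.$$
Since $\delta_0\le1$, induction gives $\delta_k\le C(\log d)/(k+16)$.

By convexity, every action in stage $k$ has value at most $V(X^{(k)})+\gamma$. The stage has $3N\asymp d^2(k+16)^4$ rounds, so its expected regret is at most $Cd^2(k+16)^3\log d$.

If $T\ge d^2$ and round $T$ lies in stage $k$, then $k+16\le C(T/d^2)^{1/5}$. Summing over stages gives $\mathbb ER_T\le Cd^2(T/d^2)^{4/5}\log d$. If $T<d^2$, use $R_T\le T\le d^{2/5}T^{4/5}$. □

## C PROOF OF THEOREM 3.2

We may assume $T^{1/3}\ge dL$, since otherwise $R_T\le T$ suffices. Write $F_t=F_{V_t,n}$, and define
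$$N_t:=\widehat g_t-\nabla F_t(\rho_t)-I,\qquad\mathsf M:=\sum_{t\le T}N_t.$$
By Lemma 2.1, the $N_t$ are martingale differences.

**Moments.** We have $\mathbb E_{\mathbb P}(\operatorname{tr}S)^2\le3$. Hence $\mathbb E_{\mathbb Q_\rho}|\phi|\le\sqrt{3\,\mathbb E_{\mathbb P}\phi^2}$ for every function $\phi$ of $Z$. Gaussian and chi-squared moment bounds now give, for every unit vector $y$ and every $p\ge2$,
$$\mathbb E_{\mathbb Q_\rho}\big||Z^\top y|^2-n\big|^p\le(Cp\sqrt n)^p, \tag{13}$$
$$\mathbb E_{\mathbb Q_\rho}\|ZZ^\top-nI\|_F^2\le Cnd^2,\qquad\mathbb E_{\mathbb Q_\rho}(\|Z\|_F^2-nd)^2\le Cnd. \tag{14}$$

**The matrices $\Sigma_t$.** By construction, $0\preceq J_t\preceq I$, $\Sigma_t\succeq\rho_t^{-1}$, and $0\preceq\Sigma_t-\Sigma_{t-1}\preceq dT\,I$. Let $s_i$ be the eigenvalues of $\rho_t^{1/2}\Sigma_{t-1}\rho_t^{1/2}$. Then
$$\operatorname{tr}J_t=\sum_i(1-s_i)_+\le\sum_i(-\log s_i)_+=\log\det\Sigma_t-\log\det\Sigma_{t-1}.$$
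Consequently,
$$\sum_t\operatorname{tr}J_t\le d\log(1+dT^2)\le CdL. \tag{15}$$

**Uniform estimation error.** We claim that, with probability at least $1-1/T$,
$$\mathsf M\preceq4b\,\Sigma_T=\frac{\Sigma_T}{4\eta}. \tag{16}$$

For a unit vector $v$, put $a_t(v)=v^\top\rho_t^{-1}v\in[1,dT]$ and $a(v)=\max_ta_t(v)$. By (13), the conditional $p$th moment of $|v^\top N_tv|$ is at most $(Cp\sqrt n\,a_t(v))^p$. For a fixed level $\alpha$ and $x\ge1$, Bernstein's inequality for martingales therefore gives
$$\Big|\sum_t\mathbf 1\{a_t(v)\le\alpha\}\,v^\top N_tv\Big|\le C\alpha\sqrt n\,\big(\sqrt{Tx}+x\big)$$
with probability at least $1-2e^{-x}$.

Take a $1/(8dT)$-net of the sphere with at most $(24dT)^d$ points. Apply a union bound over the net and over the powers of two $\alpha\in[1,2dT]$, with $x=CdL$. Recall that $dL\le T$. For large $C_0$, with probability at least $1-1/T$, every net point satisfies $|v^\top\mathsf Mv|\le2b\,a(v)$.

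On this event, $\|\mathsf M\|\le4b\,dT$. Moving from a unit vector to its nearest net point changes $v^\top\mathsf Mv$ by at most $b$, and changes $a(v)$ by at most $1/4$. Thus $v^\top\mathsf Mv\le4b\,a(v)\le4b\,v^\top\Sigma_Tv$ for every unit $v$. This proves (16).

**Mirror descent.** Let $G_t=\eta\widehat g_t-\frac14(\Sigma_t-\Sigma_{t-1})$ and
$$B_t:=\rho_t^{1/2}G_t\rho_t^{1/2}=\tfrac\eta2(Y_t+1)(Z_tZ_t^\top-nI)-\tfrac14J_t.$$
Since $0\le Y_t+1\le3$ and $\eta n\le1/16$, we have $B_t\succeq-I/2$. Direct maximization gives
$$\sup_{\rho\succ0}\big\{\langle G_t,\rho_t-\rho\rangle-\mathrm{Br}(\rho,\rho_t)\big\}=\operatorname{tr}B_t-\log\det(I+B_t)\le\|B_t\|_F^2.$$
For each $P\in\mathcal S_d^\circ$, the three-point inequality for the constrained update then yields
$$\langle G_t,\rho_t-P\rangle\le\mathrm{Br}(P,\rho_t)-\mathrm{Br}(P,\rho_{t+1})+\|B_t\|_F^2.$$

Sum over $t$. Use $\mathrm{Br}(P,I/d)\le d\log T$, $\|J_t\|_F^2\le\operatorname{tr}J_t$, and (15). This gives
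$$\sum_t\langle\widehat g_t,\rho_t-P\rangle\le\frac{CdL}\eta+C\eta\sum_t\|Z_tZ_t^\top-nI\|_F^2-\frac{\langle\Sigma_T,P\rangle}{4\eta}. \tag{17}$$

**Regret.** Lemma 2.1 and $\operatorname{tr}(\rho_t-P)=0$ imply
$$\sum_t\big(F_t(\rho_t)-V_t(P)\big)\le\frac{12T}n+\sum_t\langle\widehat g_t,\rho_t-P\rangle+\langle\mathsf M,P\rangle+\Big|\sum_t\langle N_t,\rho_t\rangle\Big|.$$
On the event (16), the last term of (17) cancels $\langle\mathsf M,P\rangle$, simultaneously for all $P\in\mathcal S_d^\circ$. Off that event, the left side is at most $T$.

Replacing an arbitrary comparator $P$ by $(1-1/T)P+I/(dT)$ raises its total loss by at most one. Also $\mathbb EV_t(X_t)=\mathbb EF_t(\rho_t)$. Taking expectations and using (14), we obtain
$$\mathbb ER_T\le2+\frac{12T}n+\frac{CdL}\eta+C\eta nd^2T+C\sqrt{ndT}\le\frac{12T}n+C\sqrt{nd^3TL^3}.$$
The choice of $n$ in (6) completes the proof. □

## D INFORMATION BOUNDS FOR GAUSSIAN MATRICES

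Throughout this appendix, $\Theta\in\mathbb R^{p\times q}$ has independent $\mathcal N(0,1/p)$ entries. The observation $Y$ takes finitely many values, and $\mathcal I:=I(\Theta;Y)$ is the mutual information.

We use the Gaussian logarithmic Sobolev inequality (Gross, 1975). For the standard Gaussian density $\varphi$ on $\mathbb R^N$, it states that
$$\mathrm{KL}(\nu\|\varphi)\le\tfrac12\,\mathbb E_\nu|\nabla\log(\nu/\varphi)|^2.$$
Expanding both sides and using $\mathbb E_\nu\langle x,\nabla\log\nu\rangle=-N$ gives an equivalent form in terms of the differential entropy $h$:
$$\tfrac N2\log(2\pi e)-h(\nu)\le\tfrac12\big(\mathbb E_\nu|\nabla\log\nu|^2-N\big). \tag{18}$$

**Lemma D.1** (Information from adaptive queries)**.** *Let $Y=(Y_1,\dots,Y_T)$. Given $\Theta$ and the past, let $Y_t$ be Bernoulli with mean $\pi_t(\Theta)\in[1/4,3/4]$. Suppose the function $\pi_t$ is determined by $Y_1,\dots,Y_{t-1}$ and is locally Lipschitz, with gradient $G_t$ of polynomial growth.*

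*(a) We have $\mathcal I\le\frac3p\sum_t\mathbb E\|G_t\|_F^2$.*

*(b) Suppose $G_tG_t^\top\preceq\frac{pq}6C_t$, where $C_t\succeq0$ is determined by $Y_1,\dots,Y_{t-1}$. Put $\ell=\mathbb E\log\det(I+\sum_tC_t)$. Then $\mathcal I\le q\big(\ell+\sqrt{p\ell}\big)$.*

*Proof.* Work with the standard Gaussian matrix $\Theta'=\sqrt p\,\Theta$. The gradient in $\Theta'$ of the log-likelihood after $t$ rounds is
$$S_t=\frac1{\sqrt p}\sum_{s\le t}\frac{Y_s-\pi_s}{\pi_s(1-\pi_s)}\,G_s.$$
Given $\Theta$, this is a martingale whose scalar coefficients have conditional variance at most $16/3$. Applying the logarithmic Sobolev inequality to each posterior gives $\mathcal I\le\frac12\mathbb E\|S_T\|_F^2$. This proves (a).

For (b), let $\Lambda_t=I+\sum_{s\le t}C_s$. These matrices are predictable and increasing, so
$$\mathbb E\|\Lambda_t^{-1/2}S_t\|_F^2\le\mathbb E\|\Lambda_{t-1}^{-1/2}S_{t-1}\|_F^2+q\,\mathbb E\operatorname{tr}(\Lambda_t^{-1}C_t).$$
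Concavity of $\log\det$ gives $\operatorname{tr}(\Lambda_t^{-1}C_t)\le\log\det\Lambda_t-\log\det\Lambda_{t-1}$. Hence $\mathbb E\|\Lambda_T^{-1/2}S_T\|_F^2\le q\ell$.

Now apply (18) to the posterior law of $\Lambda_T^{1/2}\Theta'$. Its entropy exceeds that of the posterior of $\Theta'$ by $\frac q2\log\det\Lambda_T$. The gradient of its log-density is $\Lambda_T^{-1/2}(S_T-\Theta')$. Average over $Y$, and use $\Lambda_T\succeq I$ with the triangle inequality in $L^2$. We get
$$\mathcal I\le\frac{q\ell}2+\frac12\Big(\big(\sqrt{q\ell}+\sqrt{pq}\big)^2-pq\Big)=q\big(\ell+\sqrt{p\ell}\big).\qquad\square$$

**Lemma D.2** (Consequences of limited information)**.**

*(a) If $M$ is a function of $Y$ with $0\preceq M\preceq I_p$, then*
$$\mathbb E\operatorname{tr}(\Theta^\top M\Theta)\le\frac{4\mathcal I}p+\frac{2q}p\,\mathbb E\operatorname{tr}M.$$

*(b) If $q=p$ and the matrices $L_1,L_2$ are functions of $Y$, then*
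$$\mathbb E\log\det(I+L_1L_1^\top)\le\mathbb E\|\Theta L_1-L_2\|_F^2+\frac{2\mathcal I}p.$$

*Proof.* For fixed matrices, Gaussian integration under the prior gives
$$\log\mathbb E\,e^{\frac p4\operatorname{tr}(\Theta^\top M\Theta)}=-\tfrac q2\log\det(I-M/2)\le\tfrac q2\operatorname{tr}M,$$
$$\log\mathbb E\,e^{-\frac p2\|\Theta L_1-L_2\|_F^2}\le-\tfrac p2\log\det(I+L_1L_1^\top).$$
Apply the entropy inequality $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^\phi$ with the posterior $\nu$ and the prior $\nu_0$. Averaging over $Y$ proves both claims. □

## E PROOFS OF THE LOWER BOUNDS

Both proofs bound an average over a prior. By conditioning on the learner's random seed, we may assume that the learner is deterministic.

We use the following bounds of Davidson & Szarek (2001). If a $p\times q$ matrix with $q\le p$ has independent $\mathcal N(0,1/p)$ entries, its singular values lie within $\sqrt{q/p}+x$ of one with probability at least $1-2e^{-px^2/2}$.

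### E.1 A saturating loss

For $W\in\mathbb R^{p\times q}$, $\mu>0$, and $X\succeq0$, define
$$\Phi_W(X):=\tfrac1{32}\big\|(\mu I_q-W^\top XW)_+\big\|_F^2=\tfrac1{16}\max_{Z\succeq0}\Big\{\langle Z,\mu I_q-W^\top XW\rangle-\tfrac12\|Z\|_F^2\Big\}. \tag{19}$$
This function is convex in $X$, with gradient $-\frac1{16}W(\mu I-W^\top XW)_+W^\top$. The positive part is nonexpansive in Frobenius norm. Thus, when $\|W\|\le2$, this gradient has operator norm at most $\mu/4$ and is $1$-Lipschitz in Frobenius norm.

The gradient in $W$ is $G=-\frac18XW(\mu I-W^\top XW)_+$. The squared singular values of $X^{1/2}W(\mu I-W^\top XW)_+$ have the form $x(\mu-x)_+^2\le\mu^3$. Therefore, for every $W$,
$$GG^\top\preceq\frac{\mu^3}{64}X. \tag{20}$$

### E.2 Proof of Theorem 4.1

**The instance.** Let $m=\lfloor d/2\rfloor$. Fix an integer $1\le r\le m/640$ and a weight $0<a\le1/40$, and put $\mu=1/(40r)$. Draw $A\in\mathbb R^{m\times m}$ and $W\in\mathbb R^{m\times r}$ with independent $\mathcal N(0,1/m)$ entries.

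Let $B=[A,-I_m]$, padded with a zero column if $d$ is odd. Write $X_{11}$ for the leading $m\times m$ block of $X$, and define
$$f(X):=a\operatorname{tr}(BXB^\top)+\Phi_W(X_{11}).$$
Observations are Bernoulli with mean $\frac14+\min\{f(X),\frac12\}$.

Let $\mathcal G$ be the event that $\|A\|\le3$ and all singular values of $W$ lie in $[1/2,2]$. Its complement has probability at most $Ce^{-cm}$. On $\mathcal G$, we have $0\le f\le1/2$, and $V=\frac14+f$ is a Frobenius-smooth member of $\mathcal V_d$.

Moreover, $\min f=0$ on $\mathcal G$. To see this, let $Q$ project onto the range of $W$, and take $X^*$ proportional to $[Q;AQ][Q;AQ]^\top$, padded with zeros if necessary. The normalizing trace is at most $10r$. Hence $BX^*=0$ and $W^\top X_{11}^*W\succeq W^\top W/(10r)\succeq\mu I$.

We first bound $\mathcal R:=\mathbb E\sum_tf(X_t)$ under the full Gaussian prior. Define
$$\Gamma:=\sum_tX_t,\qquad\mathcal U:=\mathbb E\operatorname{tr}(B\Gamma B^\top),\qquad s:=\frac{mr}{\mu^3}=40^3mr^4,\qquad\ell:=\mathbb E\log\det\Big(I+\frac{\Gamma_{11}}s\Big).$$

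**Information about $W$ requires a large $\ell$.** Condition on $A$. By (20), Lemma D.1(b) applies with $C_t=(X_t)_{11}/s$. Clipping the Bernoulli mean can only replace its gradient by zero. Independence of $A$ and $W$, followed by Jensen's inequality, gives
$$I(W;Y)\le I(W;Y\mid A)\le r\big(\ell+\sqrt{m\ell}\big). \tag{21}$$

**A large $\ell$ costs regret.** Since $X^2\preceq X$ on $\mathcal S_d$, we have $\|\nabla_Af(X)\|_F^2\le4a^2\operatorname{tr}(BXB^\top)$. Lemma D.1(a), applied conditionally on $W$, gives $I(A;Y)\le I(A;Y\mid W)\le12a^2\mathcal U/m$.

Let $L_1$ and $L_2$ be the first two blocks of $m$ rows of $(\Gamma/s)^{1/2}$. Then $L_1L_1^\top=\Gamma_{11}/s$ and $\|AL_1-L_2\|_F^2=\operatorname{tr}(B\Gamma B^\top)/s$. Lemma D.2(b) gives the first inequality below, and $\operatorname{tr}\Gamma=T$ gives the second:
$$\ell\le\mathcal U\Big(\frac1s+\frac{24a^2}{m^2}\Big),\qquad\ell\le\frac Ts. \tag{22}$$

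**Low regret requires information about $W$.** Let $\bar X=\Gamma_{11}/T$, and decompose
$$\tfrac r4\bar X=M+M',\qquad M':=\big(\tfrac r4\bar X-I\big)_+.$$
Then $0\preceq M\preceq I$, $\operatorname{tr}M\le r/4$, and $\operatorname{rank}M'\le r/4$. Let $E$ project onto the kernel of $W^\top M'W$, which has dimension at least $3r/4$. Choosing $Z=\mu E$ in (19) gives
$$16\,\Phi_W(\bar X)\ge\frac{\mu^2}2\operatorname{tr}E-\mu\operatorname{tr}(EW^\top\bar XW)\ge\mu\Big(\frac3{320}-\frac4r\operatorname{tr}(W^\top MW)\Big).$$
By convexity of $\Phi_W$ and Lemma D.2(a),
$$\mathcal R\ge T\,\mathbb E\Phi_W(\bar X)\ge\frac{T\mu}{16}\Big(\frac3{320}-\frac{16\,I(W;Y)}{mr}-\frac{2r}m\Big). \tag{23}$$

**Combining the estimates.** Put $\kappa=10^{-9}$. If $\ell\le\kappa m$, then (21) gives $I(W;Y)\le mr/5120$, and (23) gives $\mathcal R\ge cT/r$. If $\ell>\kappa m$, then (22) gives $\mathcal R\ge a\,\mathcal U\ge c\min\{ams,m^3/a\}$. Consequently,
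$$\mathcal R\ge c\min\Big\{\frac Tr,\ ad^2r^4,\ \frac{d^3}a\Big\},\qquad\text{and}\qquad\mathcal R\ge\frac{cT}r\ \text{ whenever }T\le\kappa ms. \tag{24}$$

Write $\mathfrak L=\mathfrak L(d,T)$. For $T\le d^4$, choose
$$r=\lceil T/\mathfrak L\rceil,\qquad a=\tfrac1{40}\min\{1,d^3/\mathfrak L\}.$$
Then $r\le2\sqrt d\le m/640$ for large $d$. Also $T/r\ge\mathfrak L/2$ and $d^3/a\ge\mathfrak L$. The remaining bound $ad^2r^4\ge\mathfrak L/40$ follows, in the three ranges respectively, from
$$\mathfrak L\le d^2,\qquad\mathfrak L^5=d^2T^4,\qquad\mathfrak L^6=d^5T^4.$$

For $d^4\le T\le c'd^6$, choose $r=\lceil C(T/d^2)^{1/4}\rceil$ and $a=1/40$. A large $C$ ensures $T\le\kappa ms$, and a small universal $c'$ then ensures $r\le m/640$. Thus (24) gives $\mathcal R\ge c\,\mathfrak L$ for all $T\le c'd^6$.

Since $f\le1+\|A\|^2$, the complement of $\mathcal G$ contributes at most $CTe^{-cm}$ to $\mathcal R$. This is negligible for large $d$, because $\mathfrak L\ge T/d$. Some instance in $\mathcal G$ therefore has expected regret at least $c\,\mathfrak L$. The range $c'd^6\le T\le d^6$ follows because regret for a fixed objective is nondecreasing in $T$. □

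### E.3 Proof of Theorem 4.2

Set
$$k=\lfloor d/128\rfloor,\qquad r=\big\lceil(32T/(kd^2))^{1/3}\big\rceil,\qquad\mu=\frac1{4r}.$$
Assume first that $T\le c'd^6$, with $c'$ small enough that $r\le k/2$. Draw $W\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,1/d)$ entries. Let $\mathcal G$ be the event that its singular values lie in $[1/2,2]$. For large $d$, this event has probability at least $3/4$.

**The adversary.** We maintain increasing orthogonal projections $\Pi_t$, with $\Pi_0=0$, and write $K_t=I-\Pi_t$. Before round $t$, let $\Omega_t$ be the posterior mean of $WW^\top$. Obtain $\Pi_t$ by adding to $\Pi_{t-1}$ the spectral projection of $K_{t-1}\Omega_tK_{t-1}$ for eigenvalues above $1/32$. Then
$$K_t\Omega_tK_t\preceq\tfrac1{32}I,\qquad\langle\Omega_t,\Pi_t-\Pi_{t-1}\rangle\ge\tfrac1{32}\operatorname{tr}(\Pi_t-\Pi_{t-1}). \tag{25}$$

Define
$$\psi_t(X):=\frac{k\mu^2}{32}-\Phi_W(K_tXK_t),\qquad V_t:=\tfrac12-\psi_t.$$
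Observations are Bernoulli with mean $\max\{V_t(X_t),1/4\}$. By induction on $t$, Bayes' rule determines $\Omega_t$ and $\Pi_t$ from past actions and observations alone.

For $x\ge0$, we have $0\le\mu^2-(\mu-x)_+^2\le2\mu x$. Therefore
$$0\le\psi_t(X)\le\frac\mu{16}\operatorname{tr}(W^\top K_tXK_tW). \tag{26}$$
On $\mathcal G$, the clipping is inactive and every $V_t$ is a Frobenius-smooth member of $\mathcal V_d$.

**The learner's reward.** By (25) and (26), $\mathbb E\psi_t(X_t)\le\mu/512$ in every round.

**Few directions are removed.** Lemma D.1(a) and (20) give $I(W;Y)\le T\mu^3/d$. Sum the second inequality in (25) over $t$, take expectations, and apply Lemma D.2(a):
$$\frac1{32}\,\mathbb E\operatorname{tr}\Pi_T\le\mathbb E\operatorname{tr}(W^\top\Pi_TW)\le\frac{4T\mu^3}{d^2}+\frac1{64}\,\mathbb E\operatorname{tr}\Pi_T.$$
Hence $\mathbb E\operatorname{tr}\Pi_T\le4T/(r^3d^2)\le k/8$. With probability at least $1/2$, both $\mathcal G$ and $\operatorname{rank}\Pi_T\le k/2$ hold.

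**The comparator's reward.** On this event, the intersection of the range of $W$ with the kernel of $\Pi_T$ has dimension at least $k/2\ge r$. Let $Q$ project onto an $r$-dimensional subspace of it, and set $P=Q/r$. Then $K_tPK_t=P$ for every $t$. The matrix $W^\top PW$ has $r$ eigenvalues of size at least $1/(4r)=\mu$. Thus $\psi_t(P)\ge r\mu^2/32=\mu/128$ in every round.

All rewards are nonnegative, so
$$\mathbb E[R_T\mathbf 1_{\mathcal G}]\ge T\Big(\frac\mu{256}-\frac\mu{512}\Big)=\frac T{2048\,r}\ge c\min\{T,dT^{2/3}\}.$$
Some $W\in\mathcal G$ therefore defines an admissible adversary with at least this expected regret. For $c'd^6\le T\le d^6$, run the construction for $\lfloor c'd^6\rfloor$ rounds and use constant losses afterwards. □
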